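# A TIGHT CUBIC BOUND ON DECOMPOSITION CYCLES FOR BOUNDED PARTS AND A FIXED NUMBER OF CONNECTING ROWS

Claude

*Autonomous unpublished manuscript*

In the decomposition of a linear program, a coordinator announces prices and each part answers with the connecting vector of an optimal extreme point. The number of such cycles needed for an exact solution is studied here. For nonempty bounded parts with $n$ variables in all, and arbitrary real coefficients unknown to the coordinator, the prices can be chosen so that the program is solved in a number of cycles polynomial in $n$ and the number $m$ of connecting rows. No encoding length or condition number enters. For fixed $m\ge2$, counting the objective as a row, the bound is $O(n^3)$. This order is best possible. With one bounded part, one connecting constraint, and lexicographic breaking of ties, every coordinator, even a randomized one, needs $\Omega(n^3)$ cycles in the worst case to find the exact optimal value. The upper bound extends to unbounded parts that solve normalized sub-programs. Only cycles are counted; the coordinator's arithmetic is not polynomially bounded.

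THE DECOMPOSITION principle of Dantzig and Wolfe† consists of a test for optimality and a proof that a certain sequence of prices passes it after finitely many cycles. We keep the test and the task of the parts, and ask how few cycles suffice when the prices are chosen as well as possible. A part may have exponentially many possible proposals, but all are rational functions of one short list of coefficients. A proposal that could not have been predicted imposes a new algebraic equation on these coefficients, and this cannot happen often.

In terms of decentralized decisions, the coordinator keeps weighted hypotheses about the parts and uses them to forecast offers not yet made. It plans with the forecasts and then sets prices meant to elicit the offers its plan needs. Either the plan is confirmed or the hypotheses lose much of their weight. The parts never disclose their coefficients or internal variables.

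For $2\le m\le n$ the procedure takes $O(mn^3/\log m)$ cycles. We also show that $\Omega(n^3)$ cycles can be necessary, although a part has only $O(n^2)$ coefficients and every reply consists of exact real numbers. This settles the order for fixed $m$; for growing $m$ a factor $m/\log m$ remains open. The list of hypotheses is exponentially long, so the procedure is not a strongly polynomial algorithm for linear programming.

The closest earlier bounds‡ depend on the numerical data. Those of Grötschel, Lovász, and Schrijver and of Frank and Tardos involve the encoding length of the constraints. Dadush, Végh, and Zambelli allow real data and use $O(m^2\log(m/\Delta))$ separation calls in dimension $m$, where $\Delta$ is a condition number that may be arbitrarily small. They also show that no deterministic bound in $m$ alone exists. For fixed $m$, Norton, Plotkin, and Tardos avoid dependence on the data, but they need a suitable algorithm for the sub-program and access to its comparisons. The lower bounds of Klein and Young concern approximate solutions and are at most linear in $n$.

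Several tools are borrowed.§ Majority forecasting is the halving method studied by Littlestone, and the order of questions that saves the factor $\log m$ is that of Moshkov and Hegedüs. Hrubeš and Talebanfard use a related count of sign patterns. Hiding an optimum in nested intervals goes back to Nemirovski and Yudin; the difficulty here is to fit order $n^3$ such intervals into $n$ variables. For this we use the folding of Ben-Tal and Nemirovski, in the matrix form of Fiorini, Rothvoß, and Tiwary, and digit extraction as in Bartlett, Harvey, Liaw, and Mehrabian. Lemma 4 builds on Hrubeš's link between circuits and nonnegative rank and on Hertrich and Loho's representation of a network by two linear programs.

† G. B. Dantzig and P. Wolfe, "Decomposition Principle for Linear Programs," *Operations Research* 8, 101 (1960).

‡ M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (1988); A. Frank and É. Tardos, *Combinatorica* 7, 49 (1987); D. Dadush, L. A. Végh, and G. Zambelli, "On Finding Exact Solutions of Linear Programs in the Oracle Model," arXiv:2606.11820; C. H. Norton, S. A. Plotkin, and É. Tardos, *J. Algorithms* 13, 79 (1992); P. Klein and N. E. Young, arXiv:cs/0205046.

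§ N. Littlestone, *Machine Learning* 2, 285 (1988); M. Moshkov, *Problemy Kibernetiki* 40 (1983); T. Hegedüs, *Proc. COLT* (1995); P. Hrubeš and N. Talebanfard, arXiv:2105.11996; A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization* (1983); A. Ben-Tal and A. Nemirovski, *Math. Oper. Res.* 26, 193 (2001); S. Fiorini, T. Rothvoß, and H. R. Tiwary, *Discrete Comput. Geom.* 48, 658 (2012); P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, *J. Mach. Learn. Res.* 20 (2019); P. Hrubeš, *Comput. Complexity* 29 (2020); C. Hertrich and G. Loho, "Neural Networks and (Virtual) Extended Formulations" (2024).

## THE GENERAL BOUND

Consider the problem of maximizing $x_0$ subject to

$$P_0x_0+\bar A_1X_1+\cdots+\bar A_qX_q=\bar b, \tag{1}$$

$$L_t:\qquad A_tX_t=b_t,\quad X_t\ge0 \qquad (t=1,\dots,q). \tag{2}$$

Here (1) has $m\ge2$ rows, $P_0\ne0$, the vector $X_t$ has $n_t\ge1$ components, and $n=\sum n_t$. All coefficients are real.

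*Assumption I:* Each $L_t$ is nonempty and bounded.

*Assumption II:* The coordinator initially knows only $P_0$, $\bar b$, and the $n_t$. In one *cycle* it announces a row vector $\pi$ of prices. Each part returns a *proposal* $S_t=\bar A_tX_t$, where $X_t$ is an extreme point of $L_t$ minimizing $\pi\bar A_tX_t$. Ties may be broken in any way.

We call $S=\sum S_t$ the *reply*. It minimizes $\pi S$ over $C=\sum\bar A_tL_t$.

For any finite nonempty $G\subset\mathbb R^m$, not necessarily contained in $C$, the interconnecting program is to maximize $x_0$ subject to

$$P_0x_0+\sum_{S\in G}\lambda_SS=\bar b,\qquad \sum_{S\in G}\lambda_S=1,\qquad \lambda_S\ge0. \tag{3}$$

If (3) is feasible, elimination of $x_0$ shows that it has an optimal solution with at most $m$ positive weights. Let $x_0^*$ be its value. Duality supplies $\pi^*$ such that, with $s=\min_{S\in G}\pi^*S$,

$$\pi^*P_0=1,\qquad x_0^*+s=\pi^*\bar b. \tag{4}$$

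If (3) is infeasible, there is instead a $\pi^*$ with

$$\pi^*P_0=0,\qquad \pi^*\bar b<s. \tag{5}$$

Suppose the reply to $\pi^*$ costs at least $s$. Multiplying (1) by $\pi^*$ shows in case (5) that the program is infeasible, and in case (4) that no solution has $x_0>x_0^*$. The latter is the test of Dantzig and Wolfe. If, in addition, every column with positive weight has been received as a reply, the parts obtain an optimal solution by applying the weights to their own extreme points. We call the program *solved* when infeasibility or optimality has been established in this way.

We shall use two known results.¶

- *Sign patterns.* If $2M\ge p$, then $M$ real polynomials of degree at most $D\ge1$ in $p$ variables take at most $(8eDM/p)^p$ patterns of signs $+,0,-$.
- *Bézout's inequality.* Let $V\subset\mathbb C^p$ be an irreducible variety, and let $f$ be a polynomial of degree at most $D$ that is not identically zero on $V$. The irreducible components of $V\cap\{f=0\}$ have dimension less than $\dim V$, and their degrees sum to at most $D\deg V$.

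¶ H. E. Warren, *Trans. Amer. Math. Soc.* 133, 167 (1968), as extended by N. Alon, "Tools from Higher Algebra," *Handbook of Combinatorics* (1995); J. Heintz, *Theoret. Comput. Sci.* 24, 239 (1983).

Fix a part $t$ and omit the subscript from its matrices. After redundant equations are removed, $A$ has full row rank $k$, with $1\le k\le n_t$. Padding $(A,b)$ with zero rows, we regard $(A,b,\bar A)$ as a point of $\mathbb R^{p_t}$, where $p_t=n_t(n_t+1+m)$.

The *type* $\omega$ of the part consists of $k$ and the collection of index sets $B$ of its feasible bases. By Cramer's rule, the type is determined by $k$ and the signs of the $k\times k$ minors of $(A,b)$. There are at most $2^{n_t+1}$ minors. Repeating them to make $M=p_t2^{n_t+1}$, we find that the number of types is at most

$$n_t\,(8e\,n_t2^{n_t+1})^{p_t}. \tag{6}$$

A *hypothesis for part $t$* is a pair $(\omega,V)$, where $\omega$ is a type and $V\subset\mathbb C^{p_t}$ is a nonempty irreducible variety. It is *correct* if the part has type $\omega$ and its data lie in $V$. Its *weight* is

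$$\deg V\cdot\Gamma_t^{\dim V},\qquad \Gamma_t=4m(n_t+1)2^{n_t}. \tag{7}$$

For a basis $B$ listed in $\omega$ and a vector $S\in\mathbb R^m$, consider

$$(\det A_B)\,S-\bar A_B\,(\operatorname{adj}A_B)\,b, \tag{8}$$

using the first $k$ rows of $(A,b)$. The components of (8) are polynomials in the data of degree at most $n_t+1$. Let $D_t$ be the set of $S$ such that, for some $B$ listed in $\omega$, the vector (8) vanishes identically on $V$ and $\det A_B$ does not. Each $B$ contributes at most one $S$, so $D_t$ is finite. If the hypothesis is correct, evaluating (8) at the true data gives $D_t\subset\bar A_tL_t$.

A *hypothesis* for the whole program is a choice of one for each part. It is correct if all its members are, and its weight is the product of theirs. Its set of columns is $D=D_1+\cdots+D_q$, which lies in $C$ if the hypothesis is correct.

The coordinator keeps a finite list of hypotheses. Let $U$ be the union of $\{0\}$ and all their sets $D$. Call $\pi$ *generic* if it takes distinct values at distinct points of $U$. Generic prices are dense. At a generic price a hypothesis *predicts* the cheapest point of its set $D$; if $D$ is empty it predicts nothing.

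LEMMA 1: *Suppose a hypothesis of weight $w$ fails to predict the reply to a generic price. The coordinator can replace it by finitely many hypotheses, possibly none, of total weight at most $w/(4m)$, one of which is correct if the original was.*

*Proof.* Suppose first that every proposal $S_t$ belongs to $D_t$. Then the reply belongs to $D$, and by genericity $D$ contains a strictly cheaper point. The hypothesis is therefore incorrect, and we delete it.

Otherwise take $t$ with $S_t\notin D_t$, and let $(\omega,V)$ be the hypothesis for that part. For each $B$ in $\omega$ whose determinant is not identically zero on $V$, choose a component $f_B$ of (8), with $S=S_t$, that is not identically zero on $V$. Replace $V$ in turn by each irreducible component of each set $V\cap\{f_B=0\}$. By Bézout's inequality the new weights total at most

$$2^{n_t}(n_t+1)\,w/\Gamma_t=w/(4m).$$

The proposal $S_t$ comes from some feasible basis $B$. If the original hypothesis is correct, this $B$ is among those considered, and $f_B$ vanishes at the true data. Hence one of the new hypotheses is correct. ∎

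The initial list contains every combination of types, with $V=\mathbb C^{p_t}$ for each part. The coordinator then repeats the following *stage*.

1. For each generic $\pi$, choose $g(\pi)\in U$ that is predicted by the greatest total weight. Let $G$ be the set of values of $g$. For each $S\in G$ choose a *witness*, that is, a generic $\pi$ with $g(\pi)=S$.

2. Solve (3) over $G$, obtaining $\pi^*$ and $s$ as in (4) or (5).

3. Announce $\pi^*$ and receive $S^*$. If $\pi^*S^*<s$, announce a generic $\pi$ so near $\pi^*$ that $\pi S^*<\min_{S\in G}\pi S$, and go to step 5. The reply to this $\pi$ lies outside $G$, and so differs from $g(\pi)$.

4. Otherwise, stop if (3) is infeasible. If it is feasible, announce one at a time the witnesses of its columns with positive weight, until some reply differs from $g(\pi)$. If none differs, stop. The order is as follows. Call a hypothesis *intact* if it has predicted every reply so far in this step. Take next the remaining witness $\pi$ at which the greatest weight of intact hypotheses agree on a single prediction other than $g(\pi)$.

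5. Apply Lemma 1 once to each hypothesis that failed to predict the reply to the generic price of step 3, or one of the replies in step 4.

THEOREM 1: *Under Assumptions I and II, this procedure solves (1), (2) in*

$$O\Big(\frac{m}{\log m}\sum_{t=1}^q n_t\,(n_t+m)\,(n_t+\log m)\Big) \tag{9}$$

*cycles, with an absolute implied constant. For fixed $m$ this is $O(\sum n_t^3)$, and hence $O(n^3)$.*

*Proof.* If the procedure stops, the program is solved, by the discussion following (5). The last stage uses at most $m+1$ cycles.

Consider a stage that reaches step 5. Let it begin with total weight $W$ and announce $r$ prices after $\pi^*$, so that $1\le r\le m$. Let $w$ be the weight of the hypotheses that predicted all $r$ replies. The last reply differs from $g(\pi)$, so the choice of $g$ gives $w\le W/2$.

We also have $w\le W/r$. This needs proof only for step 4. Let $J_i$ be the group of intact hypotheses that determined the choice of the $i$th witness. For $i<r$, the members of $J_i$ cease to be intact at the $i$th reply. Thus $J_1,\dots,J_r$ are disjoint. The hypotheses counted in $w$ were intact at every choice, and they agree on one prediction other than $g$ at the $r$th witness, which was available at every choice. Hence each $J_i$ has weight at least $w$, as required.

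Put $\rho=\max(2,r)\le m$. By Lemma 1 the new total weight satisfies

$$W'\le \frac W\rho+\frac W{4m}\le\frac{5W}{4\rho}\le\frac W{\sqrt\rho}. \tag{10}$$

Since $\rho/\log\rho\le2m/\log m$, the number of cycles in the stage is

$$r+1\le2\rho\le\frac{8m}{\log m}\,\log\frac W{W'}.$$

The list always contains a correct hypothesis, so its total weight is always at least 1. If $W_0$ is the initial weight, the procedure therefore stops within $m+1+8(m/\log m)\log W_0$ cycles. By (6) and (7), $\log W_0=O(\sum p_t(n_t+\log m))$, which gives (9). ∎

## A GENERALIZATION TO UNBOUNDED PARTS

Let the $L_t$ be nonempty but possibly unbounded. We give part $t$ the bounded, *normalized* sub-program

$$A_tX_t=b_t\eta_t,\qquad \mathbf 1X_t+\eta_t=1,\qquad X_t\ge0,\ \eta_t\ge0, \tag{11}$$

where $\mathbf 1$ is a row of ones. Its points with $\eta_t=0$ are homogeneous solutions. The coordinator announces $\pi$ and one further price $\pi'_t$ for each part. The part reports $(\bar A_tX_t,\eta_t)$ for an extreme point of (11) minimizing $\pi\bar A_tX_t+\pi'_t\eta_t$.

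THEOREM 2: *Put $m'=m+q$ and $n'=n+q$. With nonempty parts and normalized replies, the coordinator can find an optimum, or establish infeasibility or unboundedness, in*

$$O\big((m'/\log m')\,n'(n'+m')(n'+\log m')\big)$$

*cycles. For fixed $m$ and $q$ this is $O(n^3)$.*

*Proof.* Join the systems (11) into one, replacing their normalizations by $\sum_t(\mathbf 1X_t+\eta_t)=1$. This is a single bounded part in $n'$ variables, with connecting vector $(\sum\bar A_tX_t,\eta_1,\dots,\eta_q)$. Its extreme points are those of the separate systems, padded with zeros. The cheapest of the $q$ reports is therefore a valid reply for it.

The original program asks for the largest $x_0$ such that $(\bar b-P_0x_0,1,\dots,1)$ is a nonnegative combination of these connecting vectors. Accordingly, extend $P_0$ by zeros and $\bar b$ by ones, and omit $\sum\lambda_S=1$ from (3).

If the resulting program has an optimum or is infeasible, (4) or (5) holds with $s=0$, and $\pi^*S\ge0$ on $G$. Steps 3 and 4 then apply as before. If it is unbounded, a feasible solution and an improving direction together use at most $2m'$ columns. In that case skip step 3 and confirm these columns in step 4.

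Thus $r\le2m'$ in every stage. With $8m'$ in place of $4m$ in (7), the proof of Theorem 1 gives the bound. ∎

## CYCLES REQUIRED BY SPECIAL SYSTEMS

### *A Family of Polygons*

Let $\nu=2^k$ with $k\ge1$, and put $d=3k$ and $N=2\nu^3=2^{d+1}$. Let $0<\delta\le1/100$; its value, which depends only on $\nu$, will be fixed later. For $\sigma=(\sigma_0,\dots,\sigma_{N-1})\in\{0,1\}^N$ define

$$c_j=\sum_{i\le j}\sigma_i\delta^i,\qquad c=c_{N-1},\qquad \tau_j=\sum_{i>j}\sigma_i\delta^{i-j-1}. \tag{12}$$

Then $0\le\tau_j\le2$ and $c-c_j=\delta^{j+1}\tau_j$. Two strings that first differ at a place $i\le j$ give values of $c_j$ at least $\delta^i/2$ apart. In particular, $c_j$ determines $\sigma_0,\dots,\sigma_j$.

Let $C_\sigma$ be the convex hull, in the $(x,y)$-plane, of the points

$$S_j^\pm=(\pm\delta^j,\ \delta^{2j}\pm c_j\delta^j)\qquad(0\le j<N). \tag{13}$$

We call $j$ the *level* of $S_j^\pm$. At this point,

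$$y-cx=\delta^{2j}(1\mp\delta\tau_j). \tag{14}$$

The program to be solved is

$$\text{Max } x_0,\qquad x=\tfrac12\delta^{N-1},\qquad x_0+y=0,\qquad (x,y)\in C_\sigma. \tag{15}$$

By (14), $y-cx\ge\delta^{2N-2}$ on $C_\sigma$, with equality on the segment joining the two points of level $N-1$. The optimal value is therefore $-\delta^{2N-2}-c\delta^{N-1}/2$, and it determines $\sigma$.

We let the reply to a price be the lexicographically least cheapest point of $C_\sigma$. It is an extreme point, and hence one of the points (13).

LEMMA 2: *If $\sigma$ is uniformly distributed, a coordinator using at most $N/20$ cycles finds the optimal value of (15) with probability at most $2^{-N/2}$.*

*Proof.* We first show that, for a fixed price $\pi=(\pi_1,\pi_2)$ and a fixed $j$, at most eight different replies of level $j$ occur as $\sigma$ varies. This is clear for $j\le1$, so let $j\ge2$.

Every point of positive level has $|x|<1$ and $y-c_0x<1$. It therefore lies strictly below an interior point of the segment $S_0^-S_0^+$. Consequently the reply has level 0 whenever $\pi_2\le0$, and we may assume $\pi=(-u,1)$.

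The cheaper point of level $j$ costs $\delta^{2j}-|u-c_j|\delta^j$, which is at least $-|u-c_{j-1}|\delta^j$. If the reply has level $j$, comparison with level $j-1$ gives

$$-|u-c_{j-1}|\,\delta^j\le\delta^{2j-2}-|u-c_{j-1}|\,\delta^{j-1}.$$

Hence $|u-c_{j-1}|\le2\delta^{j-1}$, and so $|u-c_{j-2}|\le3\delta^{j-1}$. Distinct values of $c_{j-2}$ are at least $\delta^{j-2}/2>6\delta^{j-1}$ apart. Thus $u$ determines $c_{j-2}$, and only the sign, $\sigma_{j-1}$, and $\sigma_j$ remain free.

Now take a deterministic coordinator, which we may suppose uses exactly $T=\lfloor N/20\rfloor$ cycles. After each cycle record the highest level seen so far. There are at most $\binom{N+T}{T}$ such nondecreasing sequences.

The replies already received determine all points (13) up to the recorded level. If that level does not rise, the new reply is the first of these known points in the order of cost, with ties broken lexicographically, and so is determined. If it rises to a given value, there are at most eight possibilities. The number of possible histories is therefore at most

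$$8^T\binom{N+T}{T}\le160^T\,(21/20)^{N+T}<2^{N/2}.$$

Each history leads to one answer, which is right for at most one $\sigma$. For a randomized coordinator, condition on its random choices. ∎

It remains to realize $C_\sigma$ by a part with only $O(\nu)$ variables.

### *Nonnegative Rank*

For a matrix $M$, write $\operatorname{rk}_+M\le r$ if $M$ is a sum of $r$ terms, each a nonnegative function of the row times a nonnegative function of the column. Such bounds add when matrices are added or placed side by side, and multiply under entrywise products. They are preserved by transposition, by selection or repetition of rows, and by nonnegative scaling of rows and columns.

We need the following case of Yannakakis's theorem.‖ Let a polygon $Q$ be both the convex hull of points $v_j$ and the solution set of affine inequalities $\ell_i(v)\ge0$. If the matrix $(\ell_i(v_j))$ has nonnegative rank at most $r$, then $Q=\bar AL$ for a bounded part $L$ with at most $r+1$ variables.

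To see this, write $\ell(v_j)=TX^j$, with $T$ and the $X^j$ nonnegative and no column of $T$ zero. The affine map $\ell$ is injective because $Q$ is bounded. The set $\{X\ge0:TX\in\ell(\mathbb R^2)\}$ has the form (2), and $X\mapsto\ell^{-1}(TX)$ maps it onto $Q$. It is bounded because $TX\in\ell(Q)$. One more variable, fixed at 1, makes the map linear.

‖ M. Yannakakis, *J. Comput. System Sci.* 43, 441 (1991). The union of two parts at the end of Lemma 6 follows E. Balas, *Ann. Discrete Math.* 5, 3 (1979).

### *Folding the Levels*

Fix a parity $\epsilon\in\{0,1\}$ and consider the levels $j=2i+\epsilon$, where $0\le i<2^d$. Define

$$p_1=2i+1-2^d,\qquad p_{l+1}=|p_l|-2^{d-l}\quad(l=1,\dots,d). \tag{16}$$

By induction, $p_l$ is odd and $|p_l|<2^{d-l+1}$ for $l\le d$, and $p_{d+1}=0$. The *label* of $j$ is the vector $\xi\in\{0,1\}^d$ with $\xi_l=1$ exactly when $p_l<0$. Reversing (16) gives

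$$p_1=\sum_l(-1)^{\xi_1+\cdots+\xi_l}\,2^{d-l}.$$

So the $l$th binary digit of $i$, from the left, is 1 exactly when $\xi_1+\cdots+\xi_l$ is even. In particular, labels correspond one-to-one to levels of parity $\epsilon$.

For levels $j,j'$ with labels $\xi,\xi'$, put $H_l=|\xi_l-\xi'_l|$ and $H=\sum H_l$. Unprimed quantities will index rows and primed ones columns. Both $H_l$ and $1-H_l$ have nonnegative rank at most 2. Write $\phi(v)=\delta^v+\delta^{-v}$.

LEMMA 3: *For levels $j,j'$ of parity $\epsilon$ and $|s|\le2/3$,*

$$\phi(j'-j-s)-\phi(s)=\sum_{l=1}^dH_l\,a_l\,b_l, \tag{17}$$

*where $a_l\ge1$ depends only on $(j,s)$, and $b_l\ge1/(2\delta)$ depends only on $j'$.*

*Proof.* Put $\psi(v)=\delta^{-|v|}-\delta^{|v|}$. For nonzero $v,v'$, the difference $\phi(v'-v)-\phi(|v'|-|v|)$ is zero if their signs agree and is $\psi(v)\psi(v')$ otherwise.

Apply the recursion in (16) to $v_1=p_1+s$ and to $p'_1$, noting that $p'_1-v_1=j'-j-s$. Inductively $v_l=p_l\pm s$. For $l\le d$ this has the sign of $p_l$, and $|v_l|\ge1/3$. Hence

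$$\phi(p'_l-v_l)-\phi(p'_{l+1}-v_{l+1})=H_l\,\psi(v_l)\,\psi(p'_l).$$

Sum over $l$ and use $p'_{d+1}-v_{d+1}=\pm s$. Finally, $a_l=\psi(v_l)\ge\psi(1/3)\ge1$ and $b_l=\psi(p'_l)\ge\psi(1)\ge1/(2\delta)$. ∎

### *Storing the Digits*

Write $a^+=\max(a,0)$. A *network* with $r$ gates computes $z_g=h_g^+$ for $g=1,\dots,r$, where $h_g$ is an affine function of the input $\xi\in\{0,1\}^d$ and of $z_1,\dots,z_{g-1}$. Its output $f(\xi)$ is an affine function of $\xi$ and the $z_g$.

LEMMA 4: *Suppose all coefficients of such a network have absolute value at most $M$. There is a $K>0$, depending only on $d,r,M$, such that*

$$\operatorname{rk}_+\big[f(\xi')-f(\xi)+KH\big]\le4r+4d.$$

*Proof.* Let $\Delta$ denote the value at $\xi'$ minus the value at $\xi$. Define

$$R_g(\xi,\xi')=\begin{cases}h_g(\xi')^+&\text{if }h_g(\xi)\le0,\\ (-h_g(\xi'))^+&\text{if }h_g(\xi)>0.\end{cases}$$

Then $\operatorname{rk}_+R_g\le2$. In the first case $\Delta z_g=R_g$, and in the second $\Delta z_g=R_g+\Delta h_g$.

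By induction, $\Delta z_g$ is $R_g$ plus a linear combination of $R_1,\dots,R_{g-1}$ and the $\Delta\xi_l$. Likewise $\Delta f$ is a linear combination of all the $R_g$ and $\Delta\xi_l$. The coefficients depend on $\xi$ but not on $\xi'$. They are bounded in absolute value by some $\Lambda=\Lambda(d,r,M)\ge1$.

Working backward from $g=r$, put $\mu_g=\Lambda(1+\sum_{i>g}\mu_i)$, and let $Z=\sum\mu_gz_g$. Every $R_g$ then has a nonnegative coefficient in both $\Delta Z$ and $\Delta(Z+f)$. Thus

$$\Delta Z=E_1(\xi,\xi')+\sum_l\alpha_l(\xi)\Delta\xi_l,\qquad \Delta(Z+f)=E_2(\xi,\xi')+\sum_l\beta_l(\xi)\Delta\xi_l.$$

Here $E_1$ and $E_2$ have nonnegative rank at most $2r$, and $|\alpha_l|,|\beta_l|\le K/2$ for a suitable $K=K(d,r,M)$. Interchange $\xi$ and $\xi'$ in the first identity and add the second. This gives

$$\Delta f+KH=E_1(\xi',\xi)+E_2(\xi,\xi')+\sum_l\big[(\beta_l(\xi)-\alpha_l(\xi'))\Delta\xi_l+KH_l\big].$$

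The $l$th bracket vanishes outside the two blocks where $\Delta\xi_l=\pm1$. On each block it equals $(K/2\pm\beta_l(\xi))+(K/2\mp\alpha_l(\xi'))$, which has nonnegative rank at most 2. ∎

LEMMA 5: *For either parity, $\tau_j$ is computed from the label of $j$ by a network with $O(\nu)$ gates. The number of gates and a bound on the coefficients can be taken to depend only on $\nu$, and not on $\sigma$ or $\delta$.*

*Proof.* The sum modulo 2 of bits $a,b$ is $(a-b)^++(b-a)^+$. So $2d$ gates produce the binary digits of $i$, where $j=2i+\epsilon$.

Write $i=i_1\nu^2+i_2\nu+i_3$ with $0\le i_1,i_2,i_3<\nu$. The indicator $[i_1=a]$ is $(1-h)^+$, where $h$ counts the binary digits in which $i_1$ and $a$ differ; this $h$ is affine in the digits. Thus $3\nu$ gates give all indicators for $i_1,i_2,i_3$. Any table $T$ with entries in $[0,2]$ can now be read with $\nu$ gates:

$$T(i_1,i_2)=\sum_a\Big(\sum_bT(a,b)\,[i_2=b]+2\,[i_1=a]-2\Big)^+.$$

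The level $j$ lies in the block of $2\nu$ consecutive levels beginning at $j_0=2\nu(i_1\nu+i_2)$. From two tables we read

$$\tau_{j_0+2\nu-1}\qquad\text{and}\qquad v_0=\sum_{l=0}^{2\nu-1}\sigma_{j_0+l}\,3^{-l}.$$

The digits of the block are recovered with $4\nu$ gates by

$$\sigma_{j_0+l}=(2v_l-1)^+-(2v_l-2)^+,\qquad v_{l+1}=3(v_l-\sigma_{j_0+l}).$$

These formulas hold because $v_l\in[0,\frac12]$ when the digit is 0 and $v_l\in[1,\frac32]$ when it is 1.

The relation $\tau_{l-1}=\sigma_l+\delta\tau_l$ now expresses every $\tau$ of the block as an affine function of gates already present. A last $\nu$ gates select

$$\tau_j=\sum_a\big(\tau_{j_0+2a+\epsilon}+2\,[i_3=a]-2\big)^+.$$

We have used at most $2d+10\nu$ gates. Since $\delta\le1$ and the table entries lie in $[0,2]$, the coefficients are bounded in terms of $\nu$ alone. ∎

### *Assembling the Part*

Lemmas 4 and 5 give one constant $K=K(\nu)$ that serves for $\tau$ and $-\tau$, both parities, and all $\sigma$ and $\delta$. We may therefore now fix

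$$\delta=\min\{1/100,\ 1/(8dK)\},\qquad \kappa=\delta K\le1/(8d). \tag{18}$$

LEMMA 6: *With this $\delta$, every $C_\sigma$ equals $\bar AL$ for a bounded part $L$ with $O(\nu)$ variables.*

*Proof.* Fix a sign. By (14), the invertible linear map $(x,y)\mapsto(\pm x,\,y-cx)$ takes the points (13) of that sign to

$$v_j=\big(\delta^j,\ \delta^{2j}(1+\theta_j)\big),\qquad\theta_j=\mp\delta\tau_j,\quad|\theta_j|\le2\delta.$$

For each pair of consecutive levels, let $\ell(v)$ be the signed height of $v$ above the line through their two points. We show that the matrix of values $\ell(v_{j'})$ has nonnegative rank $O(\nu)$. It suffices to treat the columns $j'$ of one parity $\epsilon$.

In a given row, let $j$ be the level of the pair that has parity $\epsilon$, and let $\bar\jmath=j\pm1$ be the other. Since the line passes through $v_j$, for some real $\rho$ we have

$$\ell(x,y)=y-(1+\theta_j)\big[(1+\rho)\delta^jx-\rho\delta^{2j}\big].$$

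Consequently, for every level $j'$,

$$\ell(v_{j'})=(1+\theta_j)(\delta^{j'}-\delta^j)(\delta^{j'}-\rho\delta^j)+\delta^{2j'}(\theta_{j'}-\theta_j). \tag{19}$$

This vanishes at $j'=\bar\jmath$. Hence $\rho=\delta^{\pm1}(1+\zeta)$, where

$$|\zeta|=\frac{\delta^{\bar\jmath}\,|\theta_{\bar\jmath}-\theta_j|}{(1+\theta_j)\,|\delta^{\bar\jmath}-\delta^j|}\le\frac{4\delta}{(1-2\delta)(1-\delta)}\le5\delta.$$

It follows that $\rho=\delta^{2s}$ with $|s|\le2/3$, where $s$ depends only on the row.

Put $u=j'-j-s$ and $F=\phi(u)-\phi(s)$. Dividing (19) by $\delta^{j+j'+s}$ only scales rows and columns, and gives $(1+\theta_j)F+\delta^u(\theta_{j'}-\theta_j)$. Because $\delta^u+\delta^{-u}=F+\phi(s)$, this equals

$$\delta^u(\theta_{j'}-\theta_j+\kappa H)+\kappa\delta^{-u}H+\kappa F\,(d-H)+\big[(1+\theta_j-\kappa d)F-\kappa\phi(s)H\big]. \tag{20}$$

Each factor $\delta^{\pm u}$ is a positive function of the row times a positive function of the column. So the first term of (20) has nonnegative rank $O(\nu)$, by Lemmas 4 and 5, and the second has nonnegative rank at most $2d$. By Lemma 3, $\operatorname{rk}_+F\le2d$, so the third has nonnegative rank at most $4d^2$.

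For the last term put $\tilde a_l=(1+\theta_j-\kappa d)\,a_l$, which is at least $1/2$ by (18). By (17) the term equals

$$\sum_lH_l\Big[\tilde a_l\Big(b_l-\frac1{2\delta}\Big)+\Big(\frac{\tilde a_l}{2\delta}-\kappa\phi(s)\Big)\Big].$$

The first parenthesis is a nonnegative function of the column. The second is a function of the row, and is nonnegative because $\kappa\phi(s)\le\frac18\cdot\frac2\delta$. This term therefore has nonnegative rank at most $4d$. Since $d^2=O(\nu)$, the whole matrix has nonnegative rank $O(\nu)$.

In particular its entries are nonnegative, so the broken line through the $v_j$ is convex. Their convex hull is thus described by the inequalities $\ell\ge0$, the bounds $\delta^{N-1}\le x\le1$, and the inequality of the upper chord $v_0v_{N-1}$. The three extra rows add at most 3 to the nonnegative rank. By Yannakakis's theorem, the hull of the points (13) of either sign is the image of a bounded part with $O(\nu)$ variables.

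Let $(A^\pm,b^\pm,\bar A^\pm)$ be the data of these two parts. The system

$$A^+X^+=b^+\eta^+,\qquad A^-X^-=b^-\eta^-,\qquad\eta^++\eta^-=1,$$

with all variables nonnegative, is bounded. Its image under $\bar A^+X^++\bar A^-X^-$ is the convex hull of the two images, which is $C_\sigma$. ∎

THEOREM 3: *There is a constant $\gamma>0$ with the following property. For every sufficiently large $n$ there is a finite family of feasible programs (1), (2), with $m=2$, one bounded part in $n$ variables, and common $P_0$ and $\bar b$. When the part returns its lexicographically least optimal proposal, any deterministic or randomized coordinator limited to $\gamma n^3$ cycles finds the exact optimal value of a uniformly chosen member with probability at most $2^{-\gamma n^3}$.*

*Proof.* Let $\beta\nu$ bound the number of variables in Lemma 6, and take the largest power of two $\nu$ with $\beta\nu\le n$. Add variables fixed at zero to make exactly $n$. Every extreme point of $C_\sigma$ is the image of an extreme point of the part, so the replies used in Lemma 2 conform to Assumption II. Since $N=2\nu^3\ge n^3/(4\beta^3)$, that lemma proves the assertion for the programs (15), with $\gamma=1/(80\beta^3)$. ∎

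Zero connecting rows, and one-variable parts whose proposals are zero, may be added without affecting this argument. Theorems 1 and 3 therefore give the following.

COROLLARY: *For fixed $m\ge2$ and $q\ge1$, under Assumptions I and II, the least number of cycles that suffices to solve every program (1), (2) with $n$ variables in its parts is $\Theta(n^3)$.*
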